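# On Convergence of Multilevel Gradient Descent Ascent: A Fibonacci Law

Claude

*Autonomous unpublished manuscript*

## Abstract

For a min-max problem with local condition number $\kappa$, Li, Farnia, Das and Jadbabaie (2022) showed that Gradient Descent Ascent (GDA) needs a stepsize ratio of $\Theta(\kappa)$ to converge to a Stackelberg equilibrium. We ask what this threshold becomes when min and max alternate over $d$ levels, each with its own stepsize. We prove that the necessary and sufficient ratios between consecutive levels, counted from the inside, are of order
$$\kappa,\ \kappa^2,\ \kappa^3,\ \kappa^5,\ \kappa^8,\ \dots$$
The exponents are the Fibonacci numbers $F_n$, and the implied constants depend on neither the depth nor the dimension. The same law holds for the extra-gradient method (EG). With the best stepsizes, both methods have local complexity $\tilde\Theta(K)$, where $K=\kappa^{F_{d+2}-1}$. Finally, for every fixed depth we give a first-order method with global complexity $\tilde O(\sqrt K)$, and a matching lower bound for zero-respecting methods.

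## 1 Introduction

Many adversarial problems have more than two moves. Two-stage robust optimization (Ben-Tal et al., 2004) and neural computation of Wasserstein barycenters (Fan et al., 2021) are min-max-min problems, and turn-based zero-sum games alternate once per turn. Their common form is
$$\cdots\ \min_{x_4}\ \max_{x_3}\ \min_{x_2}\ \max_{x_1}\ f(x_1,\dots,x_d).\tag{1}$$
The simplest algorithm for (1) is GDA, in which every level $i$ takes a gradient step with its own stepsize $\eta_i$.

For $d=2$, the local behavior of GDA is well understood. Suppose that $f$ is $L$-smooth and $\mu$-strongly concave in $x_1$, and let $\kappa=L/\mu$. The analysis of Lin et al. (2020a) uses $\eta_1/\eta_2=\Theta(\kappa^2)$, which lets the follower track its best response. Li et al. (2022) showed that near a Stackelberg equilibrium the threshold is only $\kappa$.

With more levels, even the right condition numbers are unclear. Eliminating one level can raise the smoothness constant from $L$ to about $L^2/\mu$. Repeating this estimate gives condition numbers $\kappa,\kappa^2,\kappa^4,\kappa^8,\dots$, and a tracking argument squares each of them. The sharper two-level theorem cannot simply be iterated, because under its stepsizes the inner level need not track its best response. This leads to the following question:

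*What does each further alternation of min and max cost, in stepsize ratio and in gradient evaluations?*

The answer comes from treating the two signs of curvature separately. A maximization step can create large positive curvature, but it cannot increase negative curvature. The positive curvature that it creates is at most the *product* of the previous positive and negative bounds, divided by $\mu$. As the two signs exchange roles at each level, the exponents obey the Fibonacci recursion (Lemma 5.1).

The main technical step is to show that stepsize ratios linear in these condition numbers suffice. Lemma 5.3 does so by assigning each eigenvalue of the dynamics, according to its modulus, to one pair of adjacent levels. We then show that all other levels together consume only a small fraction of the damping of that pair.

### 1.1 Summary of main contributions

- We determine the stepsize ratios needed for local convergence of GDA and EG at every depth, up to one numerical constant (Theorems 4.1 and 4.2).
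- We obtain the local convergence rate under these stepsizes, and a nearly matching lower bound for all constant stepsizes (Theorems 4.2 and 4.3).
- We determine the gradient complexity of (1) at every fixed depth, up to logarithmic factors (Theorems 4.4 and 4.5). Thus the Fibonacci growth is not particular to GDA.

When all levels have the same parameter $\kappa$, the orders are as follows. Section 2 discusses earlier results for $d=2$.

| Depth $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Outermost ratio $\eta_{d-1}/\eta_d$ | $\kappa$ | $\kappa^2$ | $\kappa^3$ | $\kappa^5$ | $\kappa^8$ |
| Complexity of GDA and EG | $\kappa^2$ | $\kappa^4$ | $\kappa^7$ | $\kappa^{12}$ | $\kappa^{20}$ |
| Optimal complexity | $\kappa$ | $\kappa^2$ | $\kappa^{7/2}$ | $\kappa^6$ | $\kappa^{10}$ |

## 2 Related work

**Two-time-scale GDA.** Jin et al. (2020) related the stable points of GDA to local minimax points as the stepsize ratio tends to infinity. Fiez and Ratliff (2021) showed that a finite ratio suffices. The closest work to ours is Li et al. (2022), whose deterministic GDA results are, up to constants, the case $d=2$ of Theorems 4.1–4.3. For global convergence under a Polyak–Łojasiewicz condition, Ha (2026) proved that a ratio of order $\kappa^2$ is necessary.

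**More than two levels.** That sufficiently separated stepsizes stabilize a hierarchy is classical (Fisher and Fuller, 1958; Kokotović et al., 1986). Sato et al. (2021) treat multilevel problems by differentiating through inner iterations. Lee et al. (2026) give sufficient time-scale thresholds for min-min-max flows. Wang and Ma (2026) study chains in which each response depends on its predecessor, and obtain stationarity bounds whose exponent of $\kappa$ is linear in the depth.

Schur complements of alternating sign also occur in multiple saddle-point systems (Sogn and Zulehner, 2019; Bradley and Greif, 2023). Those systems are block tridiagonal, whereas (1) may couple all levels. We know of no earlier tight thresholds or complexity bounds for (1) with $d\ge3$.

**Other algorithms.** Strongly-convex-strongly-concave problems with condition numbers $\kappa_1,\kappa_2$ have complexity of order $\sqrt{\kappa_1\kappa_2}$. Lower bounds are due to Ibrahim et al. (2020) and Zhang et al. (2022), and upper bounds to Lin et al. (2020b) and Kovalev and Gasnikov (2022). Our general lower bound embeds their bilinear version of Nesterov's chain into (1). Our accelerated method nests proximal point loops, an idea taken from H. Lin et al. (2015) and Lin et al. (2020b).

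## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^\dagger$ for the conjugate transpose, and $\le$ for the semidefinite order. Subscripts such as $>i$ or $\le i$ restrict a vector or matrix to the indicated levels. The Fibonacci numbers start with $F_1=F_2=1$. A subscript $d$ on a constant or on $O(\cdot)$ allows dependence on the depth only. A tilde hides logarithmic factors.

### 3.1 Problem setup

Let $d\ge2$, let $z=(x_1,\dots,x_d)$ with $x_i\in\mathbb R^{n_i}$, and let $f$ be twice continuously differentiable. Put $\sigma_i=(-1)^i$, so that level $i$ minimizes $\sigma_if$.

Given a Hessian $H$, set $Q_1=-H$ and define recursively
$$Q_i=\begin{pmatrix}A_i&B_i^\top\\ B_i&C_i\end{pmatrix},\qquad Q_{i+1}=B_iA_i^{-1}B_i^\top-C_i.\tag{2}$$
Here $Q_i$ acts on the levels $\ge i$, and $A_i$ is its block at level $i$.

These matrices describe the value functions. Let $\Phi_1=f$, and obtain $\Phi_{i+1}$ by optimizing $\Phi_i$ over $x_i$. If $H$ is evaluated where the levels below $i$ play their best responses, the implicit function theorem gives $Q_i=\sigma_i\nabla^2\Phi_i$.

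**Definition 3.1.** Let $\mathcal H$ be the set of symmetric matrices $H$, with arbitrary block sizes, such that $\|H\|\le L$ and $A_i\ge\mu_iI$ for all $i$. A point $z^*$ is a *differential Stackelberg equilibrium with parameters* $(L,\mu_1,\dots,\mu_d)$ if $\nabla f(z^*)=0$ and $\nabla^2f(z^*)\in\mathcal H$.

For $d=2$ this is the notion used by Li et al. (2022), except that they bound each block of $H$ by $L$. We assume throughout that $\mu_i>0$ and $\kappa_i:=L/\mu_i\ge4$.

Our results are expressed through the nondecreasing sequence
$$\Lambda_0=\Lambda_1=L,\qquad \Lambda_{i+1}=\frac{\Lambda_i\Lambda_{i-1}}{\mu_i},$$
and the numbers
$$r_i=\frac{\Lambda_i}{\mu_i},\qquad K=\frac{\Lambda_{d+1}}L=\prod_{i=1}^d\frac{\Lambda_{i-1}}{\mu_i}=\kappa_d\prod_{i=1}^{d-1}r_i.$$
If every $\kappa_i$ equals $\kappa$, then $r_i=\kappa^{F_{i+1}}$ and $K=\kappa^{F_{d+2}-1}$.

**Learning dynamics.** Given positive stepsizes, let $E=\operatorname{diag}(\sigma_i\eta_i^{-1}I)$. The two methods are
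$$\begin{aligned}\text{GDA:}\quad z^{k+1}&=z^k-E^{-1}\nabla f(z^k),\\ \text{EG:}\quad z^{k+1}&=z^k-E^{-1}\nabla f\big(z^k-E^{-1}\nabla f(z^k)\big).\end{aligned}$$
Their Jacobians at $z^*$ are $I+M$ and $I+M+M^2$, where $M=-E^{-1}H$.

## 4 Main results

### 4.1 A lower bound of the stepsize ratios

We first show that each ratio has its own threshold, which no choice of the other stepsizes can avoid.

**Theorem 4.1.** *Suppose that $\eta_i/\eta_{i+1}\le r_i-2$ for some $i<d$. For each of GDA and EG, there is a quadratic $f$ with Hessian in $\mathcal H$ on which the method diverges from almost every initial point.*

For $d=2$, the theorem says in particular that EG needs essentially the same ratio as GDA, a point that Li et al. (2022) left open.

### 4.2 Convergence rate of GDA and EG

Exceeding every threshold by a constant factor is enough.

**Theorem 4.2.** *There is a numerical constant $\theta\in(0,1)$ with the following property. Let $z^*$ be as in Definition 3.1, and suppose that*
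$$\eta_1\le\frac\theta L,\qquad \frac{\eta_i}{\eta_{i+1}}\ge\frac{r_i}\theta\quad(1\le i<d).\tag{3}$$
*Then there is a constant $C_f$, depending on $f$ and the stepsizes, such that GDA and EG started sufficiently near $z^*$ satisfy*
$$\|z^T-z^*\|\le C_f\,(1-\theta\eta_d\mu_d)^T\,\|z^0-z^*\|\qquad\text{for all }T\ge0.$$
*For quadratic $f$, this holds for every $z^0$. With equality in (3), reducing the error by a factor $\epsilon$ takes $O(\theta^{-d}K\log(C_f/\epsilon))$ gradient evaluations.*

**Remark 1.** Since $K\ge4^{F_{d+2}-1}$, the factor $\theta^{-d}$ is bounded by a fixed power of $\log K$, uniformly in $d$.

**Remark 2.** Condition (3) does not separate the time scales. With equality, the rate $\eta_iA_i$ of a level $i\ge2$ can exceed the rate $\eta_{i-1}\mu_{i-1}$ of its follower by the factor $\theta\Lambda_i/\Lambda_{i-1}\ge\theta\kappa_{i-1}$.

No constant stepsizes improve the dependence on $K$.

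**Theorem 4.3.** *For any positive stepsizes and for each of GDA and EG, there are a quadratic $f$ with Hessian in $\mathcal H$ and points $z^0$ arbitrarily near $z^*$ such that*
$$\limsup_{T\to\infty}\|z^T-z^*\|^{1/T}\ge1-6/K.$$

### 4.3 Complexity of general first-order methods

Let $\mathcal G$ be the class of $L$-smooth $C^2$ functions for which every $\sigma_i\Phi_i$ is globally $\mu_i$-strongly convex in $x_i$. Each $f\in\mathcal G$ has a unique stationary point $z^*$, which solves (1). Quadratics with Hessian in $\mathcal H$ belong to $\mathcal G$.

A method is *zero-respecting* (Carmon et al., 2020) if it starts at $z^0=0$ and changes only coordinates at which some earlier gradient was nonzero. This allows momentum, inner loops, and separate adaptive stepsizes for all levels.

**Theorem 4.4.** *For every $T\ge1$ there is a quadratic $f\in\mathcal G$ on which the output $z^T$ of any zero-respecting method, after $T$ gradient evaluations, satisfies*
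$$\|z^T-z^*\|\ge\tfrac12\exp\big(-C_dT/\sqrt K\big)\,\|z^0-z^*\|.$$

**Theorem 4.5.** *There is a first-order method that, for every $f\in\mathcal G$, every $z^0$ and every $\epsilon\le1/2$, finds $z$ with $\|z-z^*\|\le\epsilon\|z^0-z^*\|$ using*
$$O_d\big(\sqrt K\,\log^{2d}(K)\,\log(1/\epsilon)\big)$$
*gradient evaluations. It is zero-respecting when $z^0=0$.*

The lower bounds are proved in Appendix A, Theorem 4.2 in Section 5, and Theorem 4.5 in Appendix C.

## 5 Analysis through quadratic functions

### 5.1 Problem setup for quadratic functions

Let $f(z)=\frac12z^\top Hz$ with $H\in\mathcal H$. For a vector $u$ on the levels $\ge i$, let $R_iu$ be the best response of the levels $<i$. Thus $R_1u$ is empty, and
$$R_{i+1}v=\big(R_i(y,v),\,y\big),\qquad y=-A_i^{-1}B_i^\top v.\tag{4}$$
Since $Q_i(y,v)=(0,-Q_{i+1}v)$, induction gives
$$H(R_iu,u)=(0,\sigma_iQ_iu).\tag{5}$$

Define $W_iy=(R_i(y,0),y,0)$. The matrix $W=(W_1,\dots,W_d)$ is block upper triangular with identity diagonal blocks, and (5) gives
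$$W^\top HW=\operatorname{diag}(\sigma_iA_i).\tag{6}$$
Such a block factorization is unique. Hence the $A_i$ do not change under congruence by a block upper triangular matrix with identity diagonal blocks.

### 5.2 Curvature of the value functions

**Lemma 5.1.** *Suppose that $\|H\|\le L$ and $A_j\ge\mu_jI$ for $j\le i$. Then*
$$-\Lambda_{j-1}I\le Q_j\le\Lambda_jI\quad(j\le i+1),\qquad B_i^\top B_i\le2\Lambda_{i+1}A_i.$$

*Proof.* The bounds on $Q_1$ hold by assumption. Suppose they hold for $Q_j$. Then $Q_{j+1}\ge-C_j\ge-\Lambda_jI$.

For the upper bound, take a unit vector $v$ and put $y=A_j^{-1}B_j^\top v$. If $y=0$, then $v^\top Q_{j+1}v=-v^\top C_jv\le\Lambda_{j-1}$. Otherwise, compress $Q_j$ to the orthonormal pair $(y/\|y\|,0)$, $(0,v)$. The result $\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ has $a\ge\mu_j$ and $b^2/a=y^\top A_jy$, and its eigenvalues lie in $[-\Lambda_{j-1},\Lambda_j]$. Therefore
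$$v^\top Q_{j+1}v=\frac{b^2-ac}a\le\frac{\Lambda_j\Lambda_{j-1}}{\mu_j}=\Lambda_{j+1}.$$

Finally, $\|B_iA_i^{-1/2}\|^2=\|Q_{i+1}+C_i\|\le2\Lambda_{i+1}$. ∎

The next construction reverses one elimination. It produces our coupled hard instances.

**Lemma 5.2.** *Let $0<\mu<P$, and let $Q\ge-PI$ be symmetric. Define*
$$\mathcal L_{\mu,P}(Q)=\begin{pmatrix}\mu I&B\\ B&(P-\mu)I-\mu Q/P\end{pmatrix},\qquad B=\big[\mu(1-\mu/P)(PI+Q)\big]^{1/2}.$$
*Applying (2) to this matrix returns $Q$. Each eigenvalue $q$ of $Q$ gives a $2\times2$ invariant block with eigenvalues $P$ and $-\mu q/P$.*

*Proof.* In an eigenbasis of $Q$, the block belonging to $q$ has upper left entry $\mu$, trace $P-\mu q/P$ and determinant $-\mu q$. ∎

Applying $\mathcal L_{\mu_j,\Lambda_j}$ for $j=i-1,\dots,1$ shows that every symmetric matrix between $-\Lambda_{i-1}I$ and $\Lambda_iI$ occurs as $Q_i$, with $\|H\|\le L$ and $A_j=\mu_jI$ for $j<i$. So the bounds on $Q_i$ are exact.

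**Remark 3.** The number $K$ is exactly the largest condition number of a matrix in $\mathcal H$. Lifting $Q_d=\mu_d$ as above gives eigenvalues of modulus $L$ and $L/K$. Conversely, with $S=(L^2I-H^2)^{1/2}$, the matrix $\left(\begin{smallmatrix}H&S\\S&-H\end{smallmatrix}\right)$ has norm $L$ and Schur complement $-L^2H^{-1}$. Treating its second block as level $d+1$, Lemma 5.1 gives $L\|H^{-1}\|\le K$.

**Remark 4.** Scalar players cannot exhibit the full growth. If all $\kappa_j=\kappa$ and the levels below $i$ have total dimension $N$, comparing determinants gives $\mu^N\|Q_i\|\le L^{N+1}$. Attaining $\Lambda_i$ therefore requires $N\ge F_{i+1}-1$.

### 5.3 Convergence of the dynamics

**Lemma 5.3.** *For a sufficiently small numerical constant $\theta\le1/4$, condition (3) implies that for every $H\in\mathcal H$, every eigenvalue $\lambda$ of $M$ satisfies*
$$|\lambda|\le\theta,\qquad \operatorname{Re}\lambda\le-|\lambda|^2,\qquad \operatorname{Re}\lambda\le-4\theta\eta_d\mu_d.$$

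The proof is in Appendix B.

*Proof of Theorem 4.2.* With $\lambda_0=\operatorname{Re}\lambda$ and $s=|\lambda|$, we have
$$\begin{aligned}|1+\lambda|^2&=1+2\lambda_0+s^2,\\ |1+\lambda+\lambda^2|^2&=1+2\lambda_0-s^2+4\lambda_0^2+2\lambda_0s^2+s^4.\end{aligned}\tag{7}$$
By Lemma 5.3, both are at most $1+\lambda_0$. So both Jacobians have spectral radius at most $1-2\theta\eta_d\mu_d$.

Choose a norm in which the Jacobian has operator norm below $1-\theta\eta_d\mu_d$. The iteration map is $C^1$, so it contracts by this factor on a ball around $z^*$, and everywhere if $f$ is quadratic. Equivalence of norms gives $C_f$. With equality in (3), we have $\eta_d\mu_d=\theta^d/K$. ∎

## 6 Conclusion

The linear stepsize threshold for min-max problems is the first term of a Fibonacci law. One recursion determines the smoothness of the value functions, the stepsize ratios of GDA and EG, and the gradient complexity of the problem.

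Several questions remain. We have not determined the best constant in (3), or quantified $C_f$ and the neighborhood in Theorem 4.2. Theorems 4.4 and 4.5 differ by logarithms and by constants depending on the depth. It is also open whether the ratios (3) give global convergence of GDA on $\mathcal G$ for $d\ge3$, and how stochastic gradients change the exponents.

## References

- A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.*, 2004.
- M. Benzi, V. Simoncini. On the eigenvalues of a class of saddle point matrices. *Numer. Math.*, 2006.
- S. Bradley, C. Greif. Eigenvalue bounds for double saddle-point systems. *IMA J. Numer. Anal.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- J. Fan, A. Taghvaei, Y. Chen. Scalable computations of Wasserstein barycenter via input convex neural networks. *ICML*, 2021.
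- T. Fiez, L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.
- M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 1958.
- J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
- A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- P. Kokotović, H. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control*. Academic Press, 1986.
- D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- H. Lee, J. Kwon, D. Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898, 2026.
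- H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022. arXiv:2207.00957.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
- T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020a.
- T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020b.
- R. Sato, M. Tanaka, A. Takeda. A gradient method for multilevel optimization. *NeurIPS*, 2021.
- M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- J. Sogn, W. Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. *IMA J. Numer. Anal.*, 2019.
- X. Wang, S. Ma. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670, 2026.
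- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Proofs for lower bounds

Call a method with given stepsizes *stable* if its Jacobian has spectral radius at most one for every $H\in\mathcal H$. An unstable method diverges on some quadratic from almost every initial point.

The uncoupled function $\frac12\sum_j\sigma_ja_jx_j^2$ with $a_j\in[\mu_j,L]$ has Hessian in $\mathcal H$, and the eigenvalues of $M$ are $-\eta_ja_j$. So stability implies $\eta_1\le2/L$ for GDA and $\eta_1\le1/L$ for EG. We will also use that $\Lambda_j\ge4\Lambda_{j-1}$ for $j\ge2$, which gives $r_j\ge4^j$ for all $j\ge1$.

### A.1 Proof of Theorem 4.1

Assume that the method is stable. We prove $\eta_i/\eta_{i+1}>r_i-2$ by induction on $i$. The earlier cases give $\eta_i\le2^{1-i}\eta_1$.

**The instance.** Let $Q_{i+1}=\mu_{i+1}$ be a scalar, and let $Q_i=\mathcal L_{\mu_i,\Lambda_i}(Q_{i+1})$. The eigenvalues of $Q_i$ are $\Lambda_i$ and $\nu=-\mu_{i+1}/r_i$.

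For $j=i-1,\dots,1$, split $Q_{j+1}$ into orthogonal eigenlines and define $Q_j$ as follows.

- On each line with eigenvalue $\Lambda_{j+1}$, apply $\mathcal L_{\mu_j,\Lambda_j}$. This adds one coordinate at level $j$ and gives the eigenvalues $\Lambda_j$ and $-\Lambda_{j-1}$.
- On every other line, set $Q_j=-Q_{j+1}$.

Then (2) holds, $A_j=\mu_jI$, and the spectrum of $Q_j$ lies in $\{\Lambda_j,-\Lambda_{j-1},\pm\nu\}$. So $H=-Q_1$ has norm at most $L$ and dimension $N\le2^i$. In particular, $N\eta_i\le2\eta_1$.

Adding uncoupled scalars at the levels above $i+1$ gives a member of $\mathcal H$. Stability therefore applies to the $N$ eigenvalues of $M=-E^{-1}H$.

**Upper bound on the trace.** Let $\mathcal T=\operatorname{tr}(H^{-1}E)$. By (5), the block of $H^{-1}$ on the levels $\ge j$ is $\sigma_jQ_j^{-1}$. So each coordinate at level $j$ contributes to $\mathcal T$ its diagonal entry in $Q_j^{-1}$, divided by $\eta_j$.

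For a scalar $q\neq0$, the upper left entry of $\mathcal L_{\mu,P}(q)^{-1}$ is $1/P-(P-\mu)/(\mu q)$. The relevant entries at level $i+1$, at level $i$, and at a level $j<i$ are thus
$$\frac1{\mu_{i+1}},\qquad \frac1{\Lambda_i}-\frac{r_i-1}{\mu_{i+1}},\qquad \frac{\Lambda_{j-1}+\mu_j-\Lambda_j}{\Lambda_j\Lambda_{j-1}}.$$
The last is negative for $j\ge2$ and equals $1/\Lambda_2$ for $j=1$. It occurs only when $i\ge2$, and then $1/\Lambda_i+N\eta_i/(\eta_1\Lambda_2)\le3/\Lambda_2\le1/L$. In all cases,
$$\eta_i\mathcal T\le\frac1{\mu_{i+1}}\Big(\frac{\eta_i}{\eta_{i+1}}-r_i+1\Big)+\frac1L.$$

**Lower bound on the trace.** We have $\mathcal T=-\sum_\lambda\operatorname{Re}(1/\lambda)$, summed over the eigenvalues of $M$. For GDA, stability and (7) give $\operatorname{Re}\lambda<0$, so $\mathcal T>0$. For EG they give $2\operatorname{Re}\lambda<|\lambda|^2$, so $\eta_i\mathcal T>-N\eta_i/2\ge-\eta_1\ge-1/L$.

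Combining the two bounds yields $\eta_i/\eta_{i+1}>r_i-1-2/\kappa_{i+1}>r_i-2$. ∎

### A.2 Proof of Theorem 4.3

The claim is immediate for an unstable method. For a stable one, the preceding proof and the bound $\prod_i(1-2/r_i)\ge1-2\sum_{i\ge1}4^{-i}=1/3$ give
$$\eta_d\mu_d\le\frac{2\mu_d}L\prod_{i<d}\frac1{r_i-2}\le\frac6K.$$
Take the uncoupled function with $a_j=\mu_j$, and start on the $x_d$-axis. Each step of either method multiplies the error by at least $1-\eta_d\mu_d$. ∎

### A.3 Proof of Theorem 4.4

We build two games that respond strongly to a linear perturbation, one through its min levels and the other through its max levels. We then link copies of them in a chain.

**Step 1: the two games.** Let $P_0=P_1=L/2$ and $P_{j+1}=P_jP_{j-1}/(2\mu_j)$. Then $P_j\ge L/2\ge2\max_i\mu_i$, and $P_j/\Lambda_j$ depends only on $j$.

Fix $k\in\{d-1,d\}$. Set $Q_k=\mu_k$, and $Q_j=\mathcal L_{\mu_j,P_j}(Q_{j+1})$ for $j<k$. By Lemma 5.2 and downward induction,
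$$-\tfrac12P_{j-1}I\le Q_j\le P_jI.$$
So $H=-Q_1$ has norm at most $L/2$, every $B_j$ is invertible, and $A_j=\mu_jI$.

Define $u_k=1$ and, for $j<k$,
$$u_j=\begin{cases}(0,\ u_{j+1})&\text{if }k-j\text{ is odd},\\ (-\mu_jB_j^{-1}u_{j+1},\ 0)&\text{if }k-j\text{ is even}.\end{cases}$$
By (4) and induction, $u_1^\top(R_j\phi,\phi)=u_j^\top\phi$ for all $\phi$. Hence $W_j^\top u_1$ is the level-$j$ component of $u_j$. In particular, $W^\top u_1$ is supported on the levels with the parity of $k$.

Suppose that $j<k$ and $k-j$ is even. Each $2\times2$ block of $Q_{j+1}$ has eigenvalues $P_{j+1}$ and $\nu\ge-P_j/2$. On that block, the lower right entry of $(P_jI+Q_{j+1})^{-1}$ is
$$\frac{P_j+\mu_{j+1}}{(P_j+P_{j+1})(P_j+\nu)}\le\frac3{P_{j+1}}.$$
Since $u_{j+1}=(0,u_{j+2})$, it follows that
$$\|u_j\|^2=\frac{\mu_j}{1-\mu_j/P_j}\,u_{j+1}^\top(P_jI+Q_{j+1})^{-1}u_{j+1}\le\frac{6\mu_j}{P_{j+1}}\|u_{j+2}\|^2.$$

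Put $u=u_1/\|u_1\|$. By (6) and the parity property,
$$g:=\sigma_ku^\top H^{-1}u=\sum_j\frac{\|W_j^\top u\|^2}{\mu_j}\ge\frac1{\mu_k\|u_1\|^2}.$$
Write $(H,u,g)$ for the case $k=d$, and $(H',u',g')$ for $k=d-1$. Then
$$\omega:=\frac{L^2gg'}{16}\ge\frac{L^2}{16\mu_d\mu_{d-1}}\prod_{j=1}^{d-2}\frac{P_{j+1}}{6\mu_j}\ge c_dK.$$

**Step 2: the chain.** Let $N=2T$, and let $q\in(0,1)$ solve $\omega(1-q)^2=q$. Define $D$ on $\mathbb R^N$ by $(D\xi)_l=\xi_l-\xi_{l+1}$ for $l<N$ and $(D\xi)_N=\sqrt{1-q}\,\xi_N$. Then $\|D\|\le2$. Consider
$$f=\frac12\sum_{l=1}^N\big(X_l^\top HX_l+Y_l^\top H'Y_l\big)+\frac L4\,\zeta^\top D\xi-\xi_1,\qquad \xi_l=u^\top X_l,\quad\zeta_l=u'^\top Y_l.$$
Level $j$ consists of the level-$j$ coordinates of all the copies. The Hessian has norm at most $L$.

To check the remaining conditions of Definition 3.1, apply the congruence (6) in every copy. The quadratic part becomes $\frac12\sum_j\sigma_j\mu_j\|x_j\|^2$ plus a bilinear term between the even and the odd levels.

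Restrict its Hessian to the levels $\le j$ and multiply by $\sigma_j$. Grouped by parity, it is $\left(\begin{smallmatrix}D_+&G\\G^\top&-D_-\end{smallmatrix}\right)$, where $D_\pm$ are positive diagonal matrices and $D_+$ contains the block $\mu_jI$. Such a matrix is invertible. Eliminating its second block leaves $D_++GD_-^{-1}G^\top\ge D_+$. Minimizing over the remaining levels below $j$ then leaves at least $\mu_jI$. Schur complements do not depend on the order of elimination, so $A_j\ge\mu_jI$ and $f\in\mathcal G$.

**Step 3: the error.** At the stationary point,
$$X_l=\frac{\sigma_d\xi_l}gH^{-1}u,\qquad Y_l=-\frac L4(D\xi)_l\,H'^{-1}u',\qquad (I+\omega D^\top D)\xi=\sigma_dg\,e_1.$$
By the choice of $q$, the solution has $\xi_l$ proportional to $q^l$. So for some $c>0$, the pair $(X_l,Y_l)$ has norm $cq^l$ for $l<N$, and norm at least $cq^N$ for $l=N$. The pairs with $l>T$ therefore carry at least a fraction $q^{2T}/2$ of $\|z^*\|^2$.

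Each gradient evaluation reaches at most one new pair, so these pairs vanish in $z^T$. Finally, $\log(1/q)\le(1-q)/\sqrt q=\omega^{-1/2}$, which gives the claim. ∎

## B Analysis of the spectral properties

Put $t_0=1$ and $t_i=\eta_i\mu_i$. Condition (3) is the first of the following inequalities, and it implies the others:
$$\eta_i\Lambda_{i-1}\le\theta t_{i-1},\qquad t_i\le\theta t_{i-1},\qquad \eta_{i+1}\le\eta_i,\qquad \eta_{i+1}\Lambda_{i+1}\le\theta^2t_{i-1}.\tag{8}$$
For a complex vector on any set of levels, let $\|x\|_\eta^2=\sum_j\|x_j\|^2/\eta_j$. We write $E$ also for its restrictions, so that $|x^\dagger Ex'|\le\|x\|_\eta\|x'\|_\eta$.

**Lemma B.1.** *If $\theta\le1/10$, then for all $i$, $u$ and $x$,*
$$\|R_iu\|_\eta^2\le\frac2{t_{i-1}}\big(u^\dagger Q_iu+2\Lambda_{i-1}\|u\|^2\big),\qquad \|H_{\le i}^{-1}Ex\|_\eta\le\frac2{t_i}\|x\|_\eta,$$
*where $H_{\le i}^{-1}$ is the inverse of the principal block $H_{\le i}$.*

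*Proof.* Denote the bracket by $G_i(u)$. The first bound is trivial for $i=1$. For the induction step, take $y$ and $v$ as in (4), and let $G=G_{i+1}(v)$. Lemma 5.1 gives $\Lambda_i\|v\|^2\le G$ and
$$\mu_i\|y\|^2\le y^\dagger A_iy=v^\dagger(Q_{i+1}+C_i)v\le G.$$
Consequently,
$$G_i(y,v)=-v^\dagger Q_{i+1}v+2\Lambda_{i-1}\big(\|y\|^2+\|v\|^2\big)\le\frac{5\Lambda_{i-1}}{\mu_i}G.$$
By (8), $\|R_{i+1}v\|_\eta^2\le G/t_i+2G_i(y,v)/t_{i-1}\le(1+10\theta)G/t_i$. This proves the first bound.

That bound and (8) give $\|W_jy\|_\eta^2\le(1+6\theta)\,y^\dagger A_jy/t_j$. By (6), $H_{\le i}^{-1}=\sum_{j\le i}\sigma_jW_jA_j^{-1}W_j^\top$ on the levels $\le i$. The operator norm in question is therefore at most
$$\sum_{j\le i}\big\||E|^{1/2}W_jA_j^{-1/2}\big\|^2\le\frac{1+6\theta}{(1-\theta)t_i}\le\frac2{t_i}.\qquad∎$$

### Proof of Lemma 5.3

Write $\theta=\delta^2$. The symbols $\lesssim$ and $O(\cdot)$ below hide numerical constants independent of $\delta$, and $\delta$ is taken small enough to absorb terms.

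**Step 1: choice of the level.** Let $s=|\lambda|$. We have $s\le\|M\|\le\eta_1L\le\theta$, and Lemma B.1 gives $s\ge t_d/2$. So there is $i\in\{1,\dots,d\}$ such that
$$\delta t\le s\le\delta\tau,\qquad\text{where }t=t_i,\ \tau=t_{i-1}.$$
In particular, $\theta t\le\delta s$.

Split an eigenvector as $(p,y,v)$, with $p$ on the levels $<i$, $y$ on level $i$, and $v$ on the levels $>i$. Absent blocks count as zero. Put $u=(y,v)$ and $R=R_i$.

The rows below level $i$ of $(H+\lambda E)(p,u)=0$ read $p-Ru=-\lambda H_{<i}^{-1}Ep$. By Lemma B.1,
$$\|p\|_\eta\le2\|Ru\|_\eta,\qquad \|p-Ru\|_\eta\le\frac{4s}\tau\|Ru\|_\eta.\tag{9}$$
Thus $u\ne0$. Testing the eigenvalue equation against $(R\phi,\phi)$ and using (5) gives, for every $\phi$,
$$\phi^\dagger Q_iu+\lambda\sigma_i\big[\phi^\dagger Eu+(R\phi)^\dagger Ep\big]=0.\tag{10}$$

Let $\hat y=R(y,0)$ and $\hat v=R(0,v)$, and define
$$a=y^\dagger A_iy,\quad m=\|y\|_\eta^2,\quad n=\|v\|_\eta^2,\quad n'=\|v_{\ge i+2}\|_\eta^2,\quad \alpha=\|\hat y\|_\eta,\quad\beta=\|\hat v\|_\eta.$$
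We have $tm\le a$. Every $w$ on the levels $>i$ satisfies $\Lambda_i\|w\|^2\le\theta t\|w\|_\eta^2$. Hence Lemma B.1 gives
$$\alpha^2\le\frac{2a}\tau+4\theta m\le\frac{6\theta a}t,\qquad \|R(0,w)\|_\eta^2\le\frac{6\theta t}\tau\|w\|_\eta^2.\tag{11}$$
In particular, $\beta^2\le6\theta tn/\tau\le6\theta^2n$.

**Step 2: the outer levels.** For $k\in\{i+1,i+2\}$ with $k\le d$, let $w_j=\sigma_jv_j$ for $j\ge k$ and $w_j=0$ otherwise. Then $w^\dagger Ev=\|w\|_\eta^2$. Lemma 5.1 gives
$$|w^\dagger B_iy|\le\sqrt{2\eta_k\Lambda_{i+1}a}\,\|w\|_\eta,\qquad |w^\dagger C_iv|\le\theta t\sqrt n\,\|w\|_\eta.$$
By (9) and (11),
$$|(R(0,w))^\dagger Ep|\le12\theta\Big(\sqrt{a/\tau}+\frac t\tau\sqrt n\Big)\|w\|_\eta.$$
So (10) with $\phi=(0,w)$ yields
$$s\|w\|_\eta\lesssim\sqrt{\eta_k\Lambda_{i+1}a}+\theta s\sqrt{a/\tau}+\delta s\sqrt n.$$
For $k=i+1$, absorb the last term and use $\eta_{i+1}\Lambda_{i+1}\le\theta^2\tau$. For $k=i+2$, use $\eta_{i+2}\Lambda_{i+1}\le\theta t\le\delta s$. This gives
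$$s^2n\lesssim\theta^2\tau a,\qquad n'\lesssim\delta\,(n+a/s).\tag{12}$$

**Step 3: level $i$.** Taking $\phi=(y,0)$ in (10) and multiplying by $s$ gives
$$s^2m\le sa+\theta\sqrt{2\tau a\,s^2n}+2s^2(\alpha+\beta)^2.$$
By (11), $s^2(\alpha+\beta)^2\lesssim\delta^2\tau a+\theta s^2(m+n)$. Together with (12) and $s\le\delta\tau$, this gives
$$s^2(m+n)\lesssim\delta\tau a,\qquad s^2(\alpha+\beta)^2\lesssim\delta\tau a.\tag{13}$$

**Step 4: cancellation of the coupling.** For $\phi=(y,0)$ and $\phi=(0,v)$, replace $p$ by $Ru=\hat y+\hat v$ in (10). By (9) and (13), the error is at most $4s^2(\alpha+\beta)^2/\tau\lesssim\delta a$. Define
$$\tilde m=m+\sigma_i\hat y^\dagger E\hat y,\qquad \tilde n=-\sigma_i\big(v^\dagger Ev+\hat v^\dagger E\hat v\big),\qquad \gamma=\sigma_i\hat y^\dagger E\hat v.$$
The first two are real. The two equations become
$$\begin{aligned}a+y^\dagger B_i^\top v+\lambda(\tilde m+\gamma)&=O(\delta a),\\ v^\dagger C_iv+v^\dagger B_iy+\lambda(\bar\gamma-\tilde n)&=O(\delta a).\end{aligned}$$

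Subtract the conjugate of the second from the first. The terms in $B_i$ cancel, as in the usual argument for two-block saddle-point matrices (see Benzi and Simoncini, 2006). Also $|v^\dagger C_iv|\le\theta tn$, and by (11) and (12),
$$s|\gamma|\le s\alpha\beta\le6\theta\sqrt{a\,s^2n/\tau}\lesssim\theta^2a.$$
Therefore
$$|a+\lambda\tilde m+\bar\lambda\tilde n|\le\theta tn+O(\delta a).\tag{14}$$
Since $\sigma_{i+1}=-\sigma_i$, we also have
$$|\tilde m-m|\le\alpha^2\lesssim\delta(m+a/s),\qquad |\tilde n-n|\le2n'+\beta^2\lesssim\delta(n+a/s).\tag{15}$$

**Step 5: the real part.** Using $\theta t\le\delta s$, the triangle inequality in (14) and (15) gives $sn\lesssim a+sm$. Multiplying by $t/s\le1/\delta$ and using $tm\le a$, we obtain
$$t(m+n)\lesssim a/\delta.\tag{16}$$
So the right side of (14) is $O(\delta a)$. Now take real parts in (14) and apply (15):
$$\big|a+(m+n)\operatorname{Re}\lambda\big|\lesssim\delta a+\delta(m+n)\,|\operatorname{Re}\lambda|.$$
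Here $m+n>0$, and so $a>0$ by (13). For small $\delta$ it follows that
$$-\operatorname{Re}\lambda\ge\frac a{2(m+n)}.$$
By (13) and $\tau\le1$, the right side is at least a numerical multiple of $s^2/\delta$. By (16), it is at least a numerical multiple of $\delta t_d$. For a sufficiently small numerical $\delta$, these exceed $s^2$ and $4\delta^2t_d$, respectively. ∎

## C Proof of Theorem 4.5

For $0\le i\le d$ and anchors $w_{>i}$, let $\mathcal P_i$ be the problem of finding a stationary point of
$$f(z)+\sum_{j>i}\frac{5\sigma_j\Lambda_{j-1}}2\|x_j-w_j\|^2.$$
Thus $\mathcal P_d$ is the original problem. We show by induction that $\mathcal P_i$ has a unique solution, and that some procedure halves the distance to it, from any point, with $N_i$ gradient evaluations.

For $\mathcal P_0$, the map $x_j\leftarrow w_j-\sigma_j\nabla_jf(z)/(5\Lambda_{j-1})$ is a contraction with factor $1/5$. So $N_0=1$. Now fix $i\ge1$ and $w_{>i}$.

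**Step 1: level $i$ can be moved outermost.** Let $D=\operatorname{diag}_{j>i}(5\sigma_i\sigma_j\Lambda_{j-1}I)$, and define
$$h(y,v)=\sigma_i\Phi_i(y,v)+\tfrac12(v-w_{>i})^\top D(v-w_{>i}).$$
Lemma 5.1 applies wherever the levels below $i$ play their best responses. Hence $\Phi_i$ is $\Lambda_i$-smooth. Since $\|D^{-1}\|\le1/(5\Lambda_i)$, the contraction principle shows that $\nabla_vh=0$ has a unique solution $v(y)$, which is $C^1$ and $\frac14$-Lipschitz.

Put $\psi(y)=h(y,v(y))$. Then
$$\nabla^2\psi=A_i-B_i^\top(C_i+D)^{-1}B_i.$$
Every eigenvalue of $D$ is at most $-5\Lambda_i$ or at least $5\Lambda_{i+1}$, and $\|C_i\|\le\Lambda_i$. So every eigenvalue of $C_i+D$ is negative or at least $4\Lambda_{i+1}$. By Lemma 5.1,
$$\nabla^2\psi\ge A_i-\frac{B_i^\top B_i}{4\Lambda_{i+1}}\ge\frac12A_i\ge\frac{\mu_i}2I.$$
For $i=d$ there is no $v$, and the same bound is immediate.

**Step 2: a smooth strongly convex problem.** Let $\ell=5\Lambda_{i-1}$ and $\chi=15\Lambda_{i-1}/\mu_i$. The Moreau envelope
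$$\Psi(w)=\min_y\Big\{\psi(y)+\frac\ell2\|y-w\|^2\Big\}$$
is $\ell$-smooth and $(\ell/\chi)$-strongly convex. Its gradient is $\ell(w-y(w))$, where $y(w)$ is the inner minimizer. Its own minimizer $w^*$ is that of $\psi$.

The gradient of $f$ vanishes on the levels $<i$ exactly when they play their best responses. Therefore $\mathcal P_{i-1}$ with anchors $(w,w_{>i})$ has the unique solution $z(w)$ consisting of $y(w)$, $v(y(w))$ and the best responses below. Likewise, $\mathcal P_i$ has the unique solution $z(w^*)$, whose level-$i$ component is $w^*$.

The map $y(\cdot)$ is $1$-Lipschitz, and the best response of level $j$ is $r_j$-Lipschitz. So $z(\cdot)$ is Lipschitz with constant at most $2\prod_{j<i}(1+r_j)\le\Gamma:=2^dK$.

**Step 3: acceleration.** Run Nesterov's method on $\Psi$, with stepsize $1/\ell$ and momentum $(\sqrt\chi-1)/(\sqrt\chi+1)$. Put $\rho=1-\chi^{-1/2}$. If the gradients have errors $e_1,e_2,\dots$, then Proposition 4 of Schmidt et al. (2011) gives
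$$\sqrt{\Psi(w^k)-\Psi(w^*)}\le\rho^{k/2}\sqrt{2(\Psi(w^0)-\Psi(w^*))}+\sqrt{\frac{2\chi}\ell}\sum_{j=1}^k\rho^{(k-j)/2}\|e_j\|.$$
When all $\|e_j\|\le\ell e$, this implies
$$\|w^k-w^*\|\le\sqrt{2\chi}\,\rho^{k/2}\|w^0-w^*\|+4\chi^{3/2}e.\tag{17}$$

Let $\bar z$ be the given point, and put $\Delta=\|\bar z-z(w^*)\|$ and $e=\Delta/(32\Gamma\chi^{3/2})$. Take $w^0$ to be the level-$i$ component of $\bar z$.

At each query $w$, approximate $z(w)$ by applying the procedure for $\mathcal P_{i-1}$ exactly $m$ times, starting from $\bar z$. The error is at most $2^{-m}(\Delta+\Gamma\|w-w^*\|)$. Since $\chi\le15K$, some $m=O_d(\log K)$, independent of $\Delta$, makes this at most $e$ whenever $\|w-w^*\|\le6\sqrt\chi\,\Delta$.

By (17) and induction, all iterates stay within $2\sqrt\chi\,\Delta$ of $w^*$, and so all queries stay within $6\sqrt\chi\,\Delta$. After $k=O_d(\sqrt\chi\log K)$ steps, (17) gives $\|w^k-w^*\|\le\Delta/(4\Gamma)$. Return the approximation of $z(w^k)$. Its distance from $z(w^*)$ is at most $e+\Delta/4\le\Delta/2$.

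We have shown that
$$N_i\le C_d\sqrt{\frac{\Lambda_{i-1}}{\mu_i}}\,\log^2(K)\,N_{i-1}.$$
Since $\prod_i\Lambda_{i-1}/\mu_i=K$, we get $N_d=O_d(\sqrt K\log^{2d}K)$. Repeating the procedure $\lceil\log_2(1/\epsilon)\rceil$ times gives the stated complexity. Every update is a linear combination, within one level, of earlier points and gradients, so the method is zero-respecting when $z^0=0$. ∎
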